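# ON THE DIVERGENCE OF MARKOVIAN STOCHASTIC ALGORITHMS FOR GIBBS FIELDS WITH ALMOST UNCORRELATED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic gradient algorithm for the likelihood of a binary Gibbs field, driven by the random-scan Gibbs sampler and run without projection. Each interaction has its own parameter and involves at most $r$ sites, and each site belongs to at most $\Delta$ interactions. We ask how small the empirical moments must be for a constant number of simulation steps per update to give almost sure convergence, for all non-increasing Robbins–Monro gains and any number of simulated copies of the field. For fixed $r\ge2$, the threshold is $\Delta^{-(1/2+o(1))\Delta}$. At this level there are Ising data for which, with suitable gains and many copies, every subexponential averaging rule fails. With a single copy and fixed $r\ge3$, the threshold is $\Delta^{-\Theta(\Delta)}$.

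AMS classification: 62L20, 62M40, 60J22.
Keywords: stochastic approximation, Gibbs sampler, maximum likelihood, metastability.

## 1. Introduction

A stochastic algorithm with Markovian noise may explode although its mean differential equation is globally stable, because the noise stops mixing when the parameter is large. Younes [17] proved that this is prevented by simulating for longer at large parameter values. For Gibbs fields, his rule asks for an exponentially large number of steps. One may hope to avoid this cost when the data are weakly correlated, since the sampler then mixes quickly near the solution. Our aim is to find out how weak the correlations have to be.

Let $S$ be a set of $N$ sites and $\mathcal B$ a family of distinct non-empty subsets of $S$. For $\sigma\in\{-1,1\}^S$ and $\theta\in\mathbb R^{\mathcal B}$, put
$$\sigma_B=\prod_{i\in B}\sigma_i,\qquad H(\sigma)=(\sigma_B)_{B\in\mathcal B},\qquad \mu_\theta(\sigma)=e^{\langle\theta,H(\sigma)\rangle}/Z_\theta .$$
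If $c$ is the mean of $H$ over an observed sample, the likelihood equation is
$$h(\theta):=c-\mu_\theta(H)=0. \tag{1}$$

To solve it, one simulates $M\ge1$ copies of the field. The state is $x=(x^1,\dots,x^M)\in\Omega=(\{-1,1\}^S)^M$, and we set
$$\pi_\theta=\mu_\theta^{\otimes M},\qquad \bar H(x)=\frac1M\sum_{s=1}^M H(x^s),\qquad f=c-\bar H .$$
Given $(\theta_n,X^n)$, a Gibbs sampler $Y^{n+1,q}$ for $\pi_{\theta_n}$ is run for $k_n\ge1$ steps from $Y^{n+1,0}=X^n$, and
$$\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}}{k_n}\sum_{q=1}^{k_n}f(Y^{n+1,q}),\qquad X^{n+1}=Y^{n+1,k_n}. \tag{2}$$
When $M$ is the sample size, this is the Gibbs example of [17, section 2], up to sign and normalization. With constant $k_n$, it is also called persistent contrastive divergence [14].

For $k_n=1$, almost sure convergence is proved in [16] when $\gamma_n=a/n$ and $a$ is small. Larger gains are allowed in [17], with $k_n$ exponential in $|\theta_n|$. Paragraph 6.3 of that paper, following an idea of Künsch, explains how a metastable state can otherwise cause divergence. Later stability results modify the algorithm by truncations or projections [2, 4], assume drift conditions uniform in $\theta$ [7], or require a joint drift condition on the parameter and the state [3]. To our knowledge, none of them decides whether (2) converges for weakly correlated data with constant $k_n$ and general gains.

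It is natural to guess that a high temperature condition of Dobrushin type is enough. The admissible size of $c$ would then be polynomial in $1/\Delta$, where $\Delta$ bounds the number of interactions at a site. This guess is false. We construct Ising data with $\max_B|c_B|\le\Delta^{-(1/2+o(1))\Delta}$ for which, with gains such as $n^{-2/3}$ and a suitable large $M$, the exponential rule of [17] cannot be replaced by a subexponential one. A second construction, with three-spin interactions, gives divergence for $M=1$ and constant $k_n$ at the level $\Delta^{-\Delta/45}$.

The first example is optimal in the exponent. For interactions of bounded order, convergence holds with $k_n=1$ as soon as $\max_B|c_B|$ is below a constant times $(36\sqrt\Delta)^{-\Delta}$, whatever $N$ and $M$ are. The sampler does not depend on $c$, so it loses its ergodicity just as fast in this regime.

Sections 2 and 3 contain the hypotheses and the statements. Section 4 collects the common tools. The examples are built in section 5, and convergence is proved in section 6.

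## 2. Hypotheses

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The initial condition $(\theta_0,X^0)$ is deterministic and arbitrary.

### 2.1. Hypothesis on the model

**Hypothesis (H1).** *The model has order $r$ and degree $\Delta$: each $B\in\mathcal B$ has at most $r$ elements, and each site belongs to at least one and at most $\Delta$ sets of $\mathcal B$.*

For $v\in\mathbb R^{\mathcal B}$, let $v^{(i)}=(v_B)_{B\ni i}$, and define
$$F_i(\theta,\sigma)=\langle\theta^{(i)},H^{(i)}(\sigma)\rangle .$$
Let $\sigma^i$ be $\sigma$ with the spin at $i$ flipped. This flip changes $H^{(i)}$ into $-H^{(i)}$ and lowers $\langle\theta,H\rangle$ by $2F_i$.

### 2.2. Hypothesis on the transition probabilities

**Hypothesis (H2).** *A step of $P_\theta$ selects a copy $s$ and a site $i$ uniformly, and flips $x^s_i$ with probability $q_i(\theta,x^s)$, where*
$$q_i=\frac1{1+e^{2F_i}}=\frac{1-\tanh F_i}2 .$$

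### 2.3. Hypotheses on the sequences $\gamma_n$ and $k_n$

Set $t_n=\gamma_1+\dots+\gamma_n$.

**Hypothesis (H3).** *The sequence $(\gamma_n)$ is positive and non-increasing, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

These three hypotheses are in force throughout. The next two are used only where they are mentioned.

**Hypothesis (K).** *$k_n=k$ for some fixed integer $k\ge1$.*

**Hypothesis (G$_\alpha$).** *$\sum_n e^{-\alpha t_n}<\infty$.*

For a given $\alpha>0$, both (H3) and (G$_\alpha$) hold for $\gamma_n=an^{-b}$ with $1/2<b<1$ and any $a>0$. They also hold for $\gamma_n=a/n$ with $a>1/\alpha$.

## 3. Divergence and convergence theorems

In all three theorems, (1) has a unique solution $\hat\theta$, and $\|\hat\theta\|\le2\|c\|$ (see lemma 1).

**Theorem 1.** *Let $\Delta$ be large enough, and let $\mathcal B$ be the set of edges of the hypercube $\{0,1\}^\Delta$. There exist an integer $M$, a sample $x_0\in\Omega$ and a number $\alpha>0$ such that $c=\bar H(x_0)$ has the following properties.*

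*1) $\|c\|\le\Delta^{-(1/2+o(1))\Delta}$.*

*2) Assume (G$_\alpha$). Let each $k_n$ be a function of the past, with*
$$k_n\le D\exp\big(\alpha\max_{p\le n}|\theta_p|\big)$$
*for some constant $D$. Then, from every initial condition, $|\theta_n|\to\infty$ with positive probability.*

**Theorem 2.** *For $\Delta$ large enough, there exist a model of order 3 and degree $\Delta$, an empirical mean $c$ with $\|c\|\le\Delta^{-\Delta/45}$, and $\alpha>0$ with the following property. Under (K) and (G$_\alpha$), for every $M\ge1$ and every initial condition, $|\theta_n|\to\infty$ with positive probability.*

**Theorem 3.** *Consider any model of order $r$ and degree $\Delta$. Assume (K) and*
$$\|c\|\le(13r)^{-2r}\,(36\sqrt\Delta)^{-\Delta}. \tag{3}$$
*Then, for every $M\ge1$ and every initial condition, $\theta_n\to\hat\theta$ almost surely.*

Let $\eta_M(r,\Delta)$ be the supremum of the numbers $\eta$ such that, with $M$ copies, $\|c\|\le\eta$ ensures almost sure convergence to a solution of (1). This is required for all models of order $r$ and degree $\Delta$, all sequences satisfying (H3) and (K), and all initial conditions. The three theorems give the following.

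**Corollary.** *As $\Delta\to\infty$,*
$$\inf_M\eta_M(r,\Delta)=\Delta^{-(1/2+o(1))\Delta}\quad\text{for each fixed } r\ge2,$$
*and $\eta_M(r,\Delta)=\Delta^{-\Theta(\Delta)}$ for each fixed $r\ge3$, uniformly in $M\ge1$.*

## 4. Preliminary results

Below, $D$ stands for constants which may depend on the model, the data, $M$, $k$, the gains and the initial condition, but not on $n$ or $\theta$. The $\sigma$-algebra of the past up to $(\theta_n,X^n)$ is $\mathcal F_n$.

### 4.1. The solution of the likelihood equation

**Lemma 1.** *If $\|c\|\le1/(8\Delta^2)$, then (1) has a solution with $\|\hat\theta\|\le2\|c\|$, and $\langle\theta-\hat\theta,h(\theta)\rangle<0$ for $\theta\ne\hat\theta$. If $c$ is also rational, it is the mean of $H$ over a finite sample.*

*Proof of lemma 1.* Let $s=2\|c\|$ and $\|\theta\|\le s$, so that $|F_i|\le\Delta s\le1$. For $i\in A\subset S$, conditioning on the other spins gives $\mu_\theta(\sigma_A)=\mu_\theta(\sigma_A\tanh F_i)$. Hence $|\mu_\theta(\sigma_A)|\le\Delta s$ for every non-empty $A$. For $i\in B\in\mathcal B$,
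$$\sigma_BF_i=\theta_B+\sum_{B'\ni i,\ B'\ne B}\theta_{B'}\sigma_{B\triangle B'} .$$
Since $|\tanh u-u|\le|u|^3/3$, we obtain $|\mu_\theta(\sigma_B)-\theta_B|\le2\Delta^2s^2\le s/2$.

Thus $\theta\mapsto\theta+h(\theta)$ maps the cube $\{\|\theta\|\le s\}$ into itself, and Brouwer's theorem provides $\hat\theta$. The strict inequality holds because $\log Z_\theta$ is strictly convex. Finally, a rational point of the convex hull of the $H(\sigma)$ is a rational convex combination of them. □

### 4.2. A basic inequality

The next two lemmas use the classical method of the Poisson equation [5, 17]. They concern recursion (2) under (H3) and (K), for any function $f$ on any finite set $\Omega$, and any irreducible matrices $P_\theta$ which are smooth in $\theta$. Here $\pi_\theta$ is the invariant law of $P_\theta$ and $h(\theta)=\pi_\theta f$.

**Lemma 2.** *Let $V(\theta)$ and $u_\theta(x)$ be smooth in $\theta$, and assume that*
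$$\langle\nabla V(\theta),f\rangle\le\beta(\theta)+u_\theta-P_\theta u_\theta\quad\text{on }\Omega .$$
*Put $v_\theta=P_\theta u_\theta/k$ and $W_n=V(\theta_n)+\gamma_{n+1}v_{\theta_n}(X^n)$. Let $K_n$ be the supremum of $|\nabla^2V|$, $|v_\theta|$ and $|\nabla_\theta v_\theta|$ over $\Omega$ and the ball of radius $\gamma_1\max|f|$ around $\theta_n$. Then*
$$\mathbf E[W_{n+1}\mid\mathcal F_n]\le W_n+\gamma_{n+1}\beta(\theta_n)+DK_n(\gamma_{n+1}^2+\gamma_{n+1}-\gamma_{n+2}). \tag{4}$$

*Proof of lemma 2.* The conditional expectations of $(u_{\theta_n}-P_{\theta_n}u_{\theta_n})(Y^{n+1,q})$ telescope in $q$. Taylor's formula therefore gives
$$\mathbf E[V(\theta_{n+1})+\gamma_{n+1}v_{\theta_n}(X^{n+1})\mid\mathcal F_n]\le W_n+\gamma_{n+1}\beta(\theta_n)+DK_n\gamma_{n+1}^2 .$$
Replacing $\gamma_{n+1}v_{\theta_n}$ by $\gamma_{n+2}v_{\theta_{n+1}}$ on the left produces an error of the size of the last term of (4). □

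**Lemma 3.** *Assume that $\langle\theta-\hat\theta,h(\theta)\rangle\le0$ for some $\hat\theta$ and all $\theta$.*

*1) For $0<R<R'$ there exists $n_1$ such that, for every finite stopping time $\tau\ge n_1$,*
$$\mathbf P\Big(\sup_{n\ge\tau}|\theta_n-\hat\theta|>R'\ \Big|\ \mathcal F_\tau\Big)\le\frac{2R^2}{R'^2}\quad\text{on }\{|\theta_\tau-\hat\theta|\le R\}.$$

*2) If the inequality is strict for $\theta\neq\hat\theta$, then $\theta_n\to\hat\theta$ almost surely on the event that $(\theta_n)$ is bounded.*

*Proof of lemma 3.* Take $V=|\theta-\hat\theta|^2$ and
$$u_\theta=(I-P_\theta+\mathbf 1\pi_\theta)^{-1}\langle\nabla V(\theta),f\rangle .$$
Lemma 2 applies with $\beta(\theta)=2\langle\theta-\hat\theta,h(\theta)\rangle\le0$. Put $e_n=D(R')(\gamma_{n+1}+\sum_{p>n}\gamma_p^2)$, with $D(R')$ large enough, and stop the process when $|\theta_n-\hat\theta|$ exceeds $R'$. Up to that time, $W_n+e_n$ is a supermartingale which lies between $V(\theta_n)$ and $V(\theta_n)+2e_n$. Since $e_n\to0$, the maximal inequality gives 1).

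On the event that the process is never stopped, supermartingale convergence shows that $V(\theta_n)$ has a limit and that $\sum\gamma_{n+1}|\beta(\theta_n)|<\infty$. Under the assumption of 2), the limit must be zero. It remains to let $R'\to\infty$. □

### 4.3. Sign vectors with a small barycentre

Let $\chi(d)$ be the largest modulus of an entry of the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$. Alon and Vu [1], extending a construction of Håstad [10], proved that
$$\chi(d)=d^{(1/2+o(1))d}.$$
Set $\rho_d=2/\chi(d-1)=d^{-(1/2+o(1))d}$. This is a rational number.

**Lemma 4.** *For $d\ge2$, there exist $g^1,\dots,g^d\in\{-1,1\}^d$, a rational probability vector $p$ and a rational vector $J$ with non-negative entries such that*
$$\langle J,g^j\rangle=1\ \text{ for all } j,\qquad \Big\|\sum_jp_jg^j\Big\|\le\rho_d. \tag{5}$$

*Proof of lemma 4.* Let $A$ attain $\chi(d-1)$, and consider the sign matrix
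$$Z=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2A\end{pmatrix}.$$
It is invertible, and the lower right block of its inverse is $-A^{-1}/2$. So some column $v$ of $Z^{-1}$ satisfies $\sum|v_j|\ge1/\rho_d$. After changing the signs of some columns of $Z$, we may assume that $v\ge0$.

Let the $g^j$ be the columns of $Z$, and take $p=v/\sum v_j$ and $J=(Z^T)^{-1}\mathbf 1$. Then (5) holds. Changing the signs of some rows of $Z$ makes $J$ non-negative and preserves (5). □

## 5. Construction of the examples

### 5.1. Proof of theorem 1

Apply lemma 4 with $d=\Delta$. To each $g^j$ associate the configuration
$$\omega^j_i=\prod_{l=1}^\Delta(g_l^j)^{i_l},\qquad i\in\{0,1\}^\Delta .$$
If $B$ is an edge in direction $l$, then $\omega^j_B=g^j_l$. For such an edge, put $J^*_B=J_l$ and $c^0_B=\sum_jp_jg^j_l$. Each site meets exactly one edge in each direction, so
$$F_i(J^*,\omega^j)=\langle J,g^j\rangle=1\quad\text{for all } i,j. \tag{6}$$

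Let $\varepsilon=\rho_\Delta/\|J^*\|$ and $c=c^0+\varepsilon J^*$. Then $c$ is rational and $\|c\|\le2\rho_\Delta$, which is 1). By lemma 1, for $\Delta$ large we can choose $M$ such that $c=\bar H(x_0)$ for some $x_0\in\Omega$ and all the $Mp_j$ are integers. Let $x^*\in\Omega$ consist of $Mp_j$ copies of $\omega^j$ for each $j$. Then $f(x^*)=\varepsilon J^*$.

Take $\alpha=\min(\varepsilon,1/|J^*|)$. Consider one trajectory of the sampler which reaches $x^*$ by finitely many flips and then never moves. Along it, $\theta_n$ and $k_n$ are deterministic, and $\theta_n-\varepsilon t_nJ^*$ is eventually constant. In particular, $|\theta_n|\to\infty$ and $k_n\le De^{\varepsilon t_n}$. By (6) and (H2),
$$1-P_{\theta_n}(x^*,x^*)\le De^{-2\varepsilon t_n}.$$
Hypothesis (G$_\alpha$) now gives $\sum_nk_n(1-P_{\theta_n}(x^*,x^*))<\infty$. Every transition of the trajectory has positive probability, so the infinite product of these probabilities is positive. □

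### 5.2. A plateau with small moments

A single frozen copy has all its moments equal to $\pm1$. For theorem 2, we therefore replace the metastable state by a connected set, inside which the sampler keeps moving.

**Lemma 5.** *For large $d$, there exist a model of order 3 and degree $22d$, a rational vector $J^*\ne0$, and a set $\mathcal S$ of configurations, connected by single flips, such that:*

*a) $\langle J^*,H\rangle=0$ on $\mathcal S$;*

*b) $\langle J^*,H\rangle\le-1$ at every configuration outside $\mathcal S$ which is one flip away from $\mathcal S$;*

*c) there is a rational probability $\nu$ with support exactly $\mathcal S$ such that $\|\nu(H)\|\le2\rho_d$.*

The idea is to read (5) as a way of writing the constant 1 as a combination of nearly centred spins. A constraint multiplied by this combination is still enforced, but its monomials become nearly centred. We use two identical systems, each of which supplies the multiplier for the other.

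*Proof of lemma 5.* Take $g^j$, $p$ and $J$ from lemma 4. We use variables $y\in\{0,1\}$, each identified with the spin $1-2y$.

*Step 1: one system.* Its variables are
$$w_j\ (1\le j<d),\qquad s_{j,l}\ (1\le j,l\le d),\qquad y_{j,l}\ (1\le j\le2d,\ 1\le l\le d).$$
We add the constants $w_0=1$ and $w_d=0$. Consider the following *penalties*:

(i) $w_{j-1}(1-w_j)-s_{j,1}(w_{j-1}-w_j)$, for $1\le j\le d$;

(ii) $s_{j,l}(1-s_{j,l+1})$, for $l<d$;

(iii) $s_{j,l}\,y_{j,l}$, for $j\le d$ and $g^j_l=1$;

(iv) $y_{j+1,l}(1-y_{j,l})$, for $j<2d$.

Penalty (i) is the indicator that $w_{j-1}$, $1-w_j$ and $1-s_{j,1}$ are all equal. So all penalties take values in $\{0,1\}$. Each is a combination of at most four spin monomials of degree at most 2, and a given variable occurs in at most two of these monomials. There are at most $4d^2$ penalties, and each variable occurs in at most three of them.

Call a state *admissible* if all penalties vanish. Define
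$$U_m=\sum_{l=1}^dJ_l(1-2y_{d+m,l}),\qquad 1\le m\le d,$$
and call the spins $1-2y_{d+m,l}$ the *outputs*. We claim that
$$U_m\ge1\quad\text{in every admissible state.} \tag{7}$$
Indeed, some $j$ has $w_{j-1}=1$ and $w_j=0$. By (i) and (ii), $s_{j,l}=1$ for all $l$. By (iii) and (iv), $y_{d+m,l}=0$ whenever $g^j_l=1$. Hence $1-2y_{d+m,l}\ge g^j_l$ for all $l$, and (7) follows from (5) and $J\ge0$.

For $1\le j\le d$, define an admissible state $\zeta^j$ by
$$w_m=\mathbf 1_{m<j},\qquad s_{m,l}=\mathbf 1_{m=j},\qquad 1-2y_{m,l}=g^j_l .$$
For $j<d$, the following single flips lead from $\zeta^j$ to $\zeta^{j+1}$ through admissible states.

1. Set all the $y_{m,l}$ to 0, in decreasing order of $m$.
2. Set the $s_{j+1,l}$ to 1, in decreasing order of $l$.
3. Set $w_j$ to 1.
4. Set the $s_{j,l}$ to 0, in increasing order of $l$.
5. Give the $y_{m,l}$ their new values, in increasing order of $m$.

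Let $\mathcal A$ be the connected component of the set of admissible states which contains all the $\zeta^j$.

*Step 2: two systems.* To each penalty $\phi$ assign one of the $U_m$, denoted $U_\phi$, using each $U_m$ at most $4d$ times. On pairs of states, define
$$\mathcal E(\zeta,\zeta')=-\sum_\phi\big[U_\phi(\zeta)\,\phi(\zeta')+U_\phi(\zeta')\,\phi(\zeta)\big].$$
Expand each term in spin monomials. Every monomial is the product of one output of one system and at most two spins of the other. Let $\mathcal B$ be the family of their supports, so that $\mathcal E=\langle J^*,H\rangle$ with $J^*$ rational.

A spin occurs in at most $3\cdot2\cdot d$ monomials through the penalties, and in at most $4d\cdot4$ through the $U_m$. The model therefore has order 3 and degree $22d$.

Take $\mathcal S=\mathcal A\times\mathcal A$. Property a) is clear. Suppose that one flip takes $\zeta$ out of $\mathcal A$ while $\zeta'\in\mathcal A$. Then $\phi(\zeta)=1$ for some $\phi$, all the $\phi(\zeta')$ vanish, and $U_\phi(\zeta')\ge1$ for all $\phi$ by (7). So $\mathcal E\le-1$. By symmetry this proves b), and it also shows that $J^*\ne0$.

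Finally, let $\nu_0=\sum_jp_j\delta_{\zeta^j}$. By (5), each output has mean at most $\rho_d$ in modulus under $\nu_0$. By independence, the same is true of each $\sigma_B$ under $\nu_0\otimes\nu_0$. Mixing this law with the uniform law on $\mathcal S$, with weight $\rho_d$ on the latter, gives c). □

### 5.3. Proof of theorem 2

Apply lemma 5 with $d=\lfloor\Delta/22\rfloor$. Put
$$c^0=\nu(H),\qquad \alpha=\rho_d/\|J^*\|,\qquad c=c^0+\alpha J^* .$$
For large $\Delta$, we have $\|c\|\le3\rho_d\le\Delta^{-\Delta/45}$, and $c$ is an empirical mean by lemma 1.

*The censored algorithm.* Let $\tilde P_\theta$ be the sampler on $\mathcal S^M$ which refuses every flip leading out of $\mathcal S^M$. It is irreducible, and it is reversible for $\pi_\theta$ conditioned on $\mathcal S^M$. By a), it is unchanged when a multiple of $J^*$ is added to $\theta$. Hence, if (2) is run with $\tilde P_\theta$, the sequence
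$$\xi_n=\theta_n-\alpha t_nJ^*$$
itself follows (2), with kernels $\tilde P_\xi$ and with $\tilde f=c^0-\bar H$ in place of $f$.

Its mean field $\tilde h$ is the gradient of the concave function
$$\xi\mapsto\langle\xi,c^0\rangle-\log\sum_{\sigma\in\mathcal S}e^{\langle\xi,H(\sigma)\rangle}.$$
By c), $c^0$ lies in the relative interior of the convex hull of $H(\mathcal S)$, so this function has a maximizer $\hat\xi$. Thus $\langle\xi-\hat\xi,\tilde h(\xi)\rangle\le0$ for all $\xi$.

*The sequence $\xi_n$ is bounded with positive probability.* Choose a closed walk of single flips in $\mathcal S^M$ which visits every state $(\sigma,\dots,\sigma)$, and repeat it $M$ times. Counted over all times and copies, each $\sigma\in\mathcal S$ then occurs $Mn_\sigma$ times, for some integer $n_\sigma$. Choose $Q$ such that each $Q\nu(\sigma)$ is an integer not smaller than $n_\sigma$. Insert a pause of $Q\nu(\sigma)-n_\sigma$ steps at $(\sigma,\dots,\sigma)$. The sum of $\tilde f$ along the resulting closed walk is zero.

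With positive probability, the original algorithm follows a prescribed path to the starting point of this walk, where it is at some time $n_0$. Start the censored algorithm from there. If the sampler repeats the walk periodically, the partial sums of $\tilde f$ are bounded. Summation by parts then gives $|\xi_n-\hat\xi|\le R$ for all $n\geq n_0$, for some $R>0$.

Let $n_1\ge n_0$ be given by lemma 3 with $R'=2R$. The sampler follows the walk until time $n_1$ with positive probability. After that, $(\xi_n)$ remains bounded with conditional probability at least $1/2$.

*Removing the censoring.* From time $n_0$, drive both algorithms with the same selected spins and the same uniform variables to decide the flips. They coincide until the original one accepts a flip out of $\mathcal S^M$. At the steps where such a flip is proposed, the censored algorithm does not use the uniform variable.

Given the censored trajectory and the selected spins, the two algorithms therefore coincide forever with probability $\prod(1-q)$. The product runs over these steps, and $q<1$ is the corresponding flip probability. By b), during iteration $n$,
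$$q\le\exp(D|\xi_n|-\alpha t_n).$$
By (K) and (G$_\alpha$), the product is positive when $(\xi_n)$ is bounded. So, with positive probability, the original algorithm satisfies $\theta_n=\alpha t_nJ^*+O(1)$. □

## 6. Proof of the convergence theorem

### 6.1. Preamble

No bound on the mixing time will be used. We rely on a local fact: when $\theta$ is large, the sign vector $H^{(i)}$ seldom has a large negative scalar product with $\theta^{(i)}$. We first construct a norm which decreases at unit rate under subtraction of any sign vector whose scalar product is positive, however small that product may be. We then show that the sampler cannot keep all these products close to zero.

### 6.2. A norm adapted to sign vectors

Set $\Lambda=(18\sqrt\Delta)^\Delta$.

**Lemma 6.** *For $1\le d\le\Delta$, there is a norm $\Psi$ on $\mathbb R^d$ such that $\|v\|/\Delta\le\Psi(v)\le\Lambda\|v\|$ and, at every point $v$ of differentiability,*
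$$z\in\{-1,1\}^d,\quad\langle v,z\rangle>0\quad\Longrightarrow\quad\langle\nabla\Psi(v),z\rangle\ge1. \tag{8}$$

We shall define $\Psi$ as the maximal length of a path of projections. Norms of this kind appear in [15]. The finiteness of the length is known and is related to the perceptron cycling theorem [6]; see [9, 18] for estimates. The use of volumes goes back to Meany [13]. We prove the bound in the form that we need.

*Proof of lemma 6.* Let $\mathcal U=d^{-1/2}\{-1,1\}^d$. Given $v_0\in\mathbb R^d$ and $u_1,\dots,u_m\in\mathcal U$, set
$$v_j=v_{j-1}-\langle v_{j-1},u_j\rangle u_j,\qquad s_j=|\langle v_{j-1},u_j\rangle| .$$
For a subspace $E$, let $|v|_E$ be the length of the orthogonal projection of $v$ on $E$. Whenever $u_j\in E$,
$$|v_{j-1}|_E^2-|v_j|_E^2=s_j^2. \tag{9}$$
If $E$ is spanned by elements of $\mathcal U$, let $1/\kappa(E)$ be the least volume of a parallelepiped built on a basis of $E$ taken from $\mathcal U$. The Gram determinant of independent integer vectors is at least 1, so $\kappa(E)\le d^{d/2}$.

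We claim that, if $E=\operatorname{span}(u_1,\dots,u_m)$ has dimension $p$, then
$$\sum_{j=1}^ms_j\le18^{p-1}\kappa(E)\,\big(|v_0|_E-|v_m|_E\big). \tag{10}$$
This is clear for $p=1$. Let $p\ge2$ and argue by induction.

Consider an interval $I$ of indices whose vectors span $E'\ne E$, and an adjacent index $j$ such that the vectors of $I^+=I\cup\{j\}$ span $E$. Put $\delta=\operatorname{dist}(u_j,E')\in(0,1]$. Then $\dim E'=p-1$ and $\kappa(E')\le\delta\kappa(E)$.

Let $a\ge a'$ be the values of $|v|_{E'}$ before and after the steps of $I$. Let $b\ge b'$ be the values of $|v|_E$ before and after the steps of $I^+$. Put $\ell=\max(a,s_j)$.

The point $v$ of the path which separates $I$ from step $j$ satisfies $|v|_{E'}\le a$ and $|\langle v,u_j\rangle|\le s_j$. Its component in $E$ orthogonal to $E'$ thus has length at most $2\ell/\delta$. By (9), $b^2\le|v|_E^2+\ell^2$, and so $b\le3\ell/\delta$. Using (9) again,
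$$\ell(a-a')\le a^2-a'^2+s_j^2=b^2-b'^2\le\frac{6\ell}\delta(b-b').$$
Hence $a-a'\le6(b-b')/\delta$, which also holds when $\ell=0$. The induction hypothesis gives
$$\sum_{j'\in I}s_{j'}\le6\cdot18^{p-2}\kappa(E)(b-b'). \tag{11}$$

Now cut $\{1,\dots,m\}$ from the left into intervals, each as long as possible without spanning $E$. For every interval but the last, form $I^+$ by adding the next index. Enlarge the last one to the longest final interval which does not span $E$, and form $I^+$ by adding the preceding index. The intervals $I$ cover all indices, and each index belongs to at most three of the $I^+$. Since $|v_j|_E$ is non-increasing, summing (11) proves (10).

Define $\Psi(v)=d^{-1/2}\sup\sum_js_j$, the supremum being over all finite paths from $v_0=v$. Each $s_j$ is the modulus of a linear form in $v$, so $\Psi$ is a seminorm. The upper bound follows from (10), and the lower bound from paths with one step.

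Suppose that $s=\langle v,z\rangle/d>0$. Paths which begin with $u_1=z/\sqrt d$ give $\Psi(v)\ge s+\Psi(v-sz)$. Convexity gives $\Psi(v-sz)\ge\Psi(v)-s\langle\nabla\Psi(v),z\rangle$, and (8) follows. □

### 6.3. Local equilibrium of the sampler

Under $P_\theta$, each copy is a Markov chain, reversible for $\mu_\theta$, whose kernel satisfies $G_\theta(\sigma,\sigma^i)=q_i(\theta,\sigma)/(NM)$. In this paragraph $\theta$ is dropped from the notation. Call a probability $\nu$ *$\epsilon$-balanced* if, for every site $i$,
$$\sum_\sigma\big|\nu(\sigma)q_i(\sigma)-\nu(\sigma^i)q_i(\sigma^i)\big|\le\epsilon. \tag{12}$$
This is a form of the strong metastability of [11], and it is close to the local stationarity of [12]. We need it to be reached in a time which does not depend on $\theta$.

**Lemma 7.** *If $L\ge2^NNM/\epsilon$, then $\nu=L^{-1}\sum_{t=0}^{L-1}G^t(\sigma_0,\cdot)$ is $\epsilon$-balanced, for every $\theta$ and every configuration $\sigma_0$.*

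*Proof of lemma 7.* Let $\varphi=\nu/\mu$. The current from $\sigma$ to $\sigma'$ is
$$\nu(\sigma)G(\sigma,\sigma')-\nu(\sigma')G(\sigma',\sigma)=\mu(\sigma)G(\sigma,\sigma')\big(\varphi(\sigma)-\varphi(\sigma')\big).$$
If it is positive, it leaves the set $A=\{\varphi\ge\varphi(\sigma)\}$. All currents leaving $A$ are non-negative, and their sum is $\nu(A)-\nu G(A)\le1/L$. So every current is at most $1/L$ in modulus, and (12) follows. □

If $g(\sigma^i)=-g(\sigma)$ for all $\sigma$, then (12) and $1-\tanh F_i=2q_i$ imply
$$|\nu(g)-\nu(g\tanh F_i)|\le\epsilon\max|g|. \tag{13}$$

For each site $i$, let $B(i)$ maximize $(2\Delta)^{|B|}|\theta_B|$ among the sets $B\in\mathcal B$ which contain $i$. Then
$$|\theta_{B(i)}|\ge(2\Delta)^{-r}\|\theta^{(i)}\|. \tag{14}$$
Put $\delta_r=\frac14(10r)^{-r}$ and $m_j=\nu(|F_j|>1)$.

**Lemma 8.** *If $\nu$ is $\epsilon$-balanced with $\epsilon\le\delta_r$, and $|\theta_{B(i)}|>2$, then $\sum_{j\in B(i)}m_j\ge\delta_r$.*

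*Proof of lemma 8.* Write $B=B(i)$ and fix the spins outside $B$. The uniform average of $\sigma_BF_i(\sigma)$ over the spins of $B$ is
$$\sum_{B'\supseteq B}\theta_{B'}\sigma_{B'\setminus B}.$$
There are fewer than $\Delta$ terms with $B'\ne B$, each of modulus at most $|\theta_B|/(2\Delta)$. The average thus has modulus at least $|\theta_B|/2>1$.

It follows that every configuration can be brought into
$$A_0=\{\sigma:\ |F_j(\sigma)|>1\text{ for some } j\in B\}$$
by at most $r$ flips in $B$. Let $A_t$ be the set of configurations for which the least number of such flips is $t$.

If $\sigma\in A_t$ with $t\ge1$, some $j\in B$ has $\sigma^j\in A_{t-1}$. Moreover, $q_j(\sigma)\ge1/9$, because $|F_j(\sigma)|\le1$. Therefore (12) gives $\nu(A_t)\le9r(\nu(A_{t-1})+\epsilon)$, and so
$$\nu(A_t)+\epsilon\le(10r)^t(\nu(A_0)+\epsilon).$$
Summing over $0\le t\le r$, we get $\nu(A_0)+\epsilon\ge2\delta_r$. Since $\nu(A_0)\le\sum_{j\in B}m_j$, the lemma follows. □

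### 6.4. The Lyapunov function

Set $\lambda=\delta_r/(4r\Delta)$ and $\epsilon=\lambda/(2\Lambda)$. Since $16r(10r)^r\le(13r)^{2r}$ and $\Delta\le2^\Delta$, condition (3) implies $\Lambda\|c\|\le\lambda$.

In each dimension $d\le\Delta$, let $\psi$ be the convolution of $\Psi$ with a smooth probability density supported in the $\ell^1$-ball of radius $\epsilon$. The function $\psi$ is smooth and non-negative, has a bounded Hessian, and satisfies $|\psi-\Psi|\le1$. By lemma 6, $|\langle\nabla\psi,z\rangle|\le\Lambda\|z\|$ for all $z$, and
$$z\in\{-1,1\}^d,\quad\langle v,z\rangle>\epsilon\quad\Longrightarrow\quad\langle\nabla\psi(v),z\rangle\ge1. \tag{15}$$
Define
$$V(\theta)=\sum_{i\in S}\int_0^{\psi(\theta^{(i)})}\log(1+u)\,du,\qquad w_i=\log\big(1+\psi(\theta^{(i)})\big).$$
The bounds on $\Psi$ give
$$\big|w_i-\log(1+\|\theta^{(i)}\|)\big|\le D. \tag{16}$$
The logarithm will allow us to compare neighbouring sites without losing a second factor $\Lambda$.

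**Lemma 9.** *For every $\theta$ and every $\epsilon$-balanced $\nu$,*
$$\langle\nabla V(\theta),c-\nu(H)\rangle\le D-\lambda\sum_iw_i .$$

*Proof of lemma 9.* The function $g_i(\sigma)=\langle\nabla\psi(\theta^{(i)}),H^{(i)}(\sigma)\rangle$ changes sign under the flip at $i$, and $|g_i|\le\Lambda$. By (15), applied to $\pm H^{(i)}$, we have $g_i\operatorname{sign}F_i\ge1$ when $|F_i|>\epsilon$. Since $\tanh1>3/4$,
$$g_i\tanh F_i\ge\tfrac34\mathbf 1_{|F_i|>1}-\Lambda\epsilon .$$
With (13), this yields $\nu(g_i)\ge\frac34m_i-\lambda$. Using $\Lambda\|c\|\le\lambda$, we obtain
$$\langle\nabla V(\theta),c-\nu(H)\rangle\le\sum_iw_i\big(2\lambda-\tfrac34m_i\big). \tag{17}$$

Next, for every $i$,
$$\sum_{j\in B(i)}w_jm_j\ge\delta_rw_i-D. \tag{18}$$
Indeed, if $|\theta_{B(i)}|\le2$, then $w_i\le D$ by (14) and (16). Otherwise, the same inequalities give $w_j\ge\max(w_i-D,0)$ for all $j\in B(i)$, and lemma 8 applies.

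A given site $j$ belongs to $B(i)$ for at most $r\Delta$ sites $i$. Summing (18) over $i$ therefore gives $\sum_jw_jm_j\ge4\lambda\sum_iw_i-D$. We conclude by inserting this in (17). □

### 6.5. End of the proof

Fix $L$ as in lemma 7. Define the following functions on $\Omega$:
$$a_\theta=\langle\nabla V(\theta),f\rangle,\qquad \bar a_\theta=\frac1L\sum_{t=0}^{L-1}P_\theta^ta_\theta,\qquad u_\theta=\sum_{t=0}^{L-1}\frac{L-1-t}LP_\theta^ta_\theta .$$
Then $a_\theta=\bar a_\theta+u_\theta-P_\theta u_\theta$, so lemma 2 applies with $\beta(\theta)=\max_x\bar a_\theta(x)$. Lemmas 7 and 9, used for each copy, give $\beta(\theta)\le D-\lambda\sum_iw_i$. By (16), there exists $R$ such that $\beta(\theta)\le-2$ whenever $|\theta-\hat\theta|>R$.

The entries of $P_\theta$ have bounded derivatives, and $|\nabla V|+|\nabla^2V|\le D(1+|\theta|)$. Since $f$ is bounded, $|\theta_n|\le D(1+t_n)$. Hence $K_n\le D(1+t_n)$ in (4). Moreover, (H3) implies
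$$\gamma_nt_n\to0,\qquad \sum_n(\gamma_{n+1}-\gamma_{n+2})(1+t_n)<\infty .$$
The first statement follows from $\gamma_nt_n\le\gamma_nt_m+\sum_{p>m}\gamma_p^2$ for $m\le n$. The second follows by summation by parts.

Consequently, $W_n$ is bounded below by a constant. Also, for $n$ large enough, on the event $\{|\theta_n-\hat\theta|>R\}$,
$$\mathbf E[W_{n+1}\mid\mathcal F_n]\le W_n-\gamma_{n+1}+e_n',$$
where $(e'_n)$ is deterministic and summable.

Fix a large $n$, and let $\tau$ be the first time $p\ge n$ at which $|\theta_p-\hat\theta|\le R$. The last inequality gives $\mathbf E\sum_{n\le p<\tau}\gamma_{p+1}<\infty$, so $\tau$ is almost surely finite.

By lemma 1, lemma 3 applies to $\tau$. Its first part shows that $(\theta_n)$ is unbounded with probability at most $2R^2/R'^2$, for every $R'>R$. The sequence is thus almost surely bounded, and the second part gives $\theta_n\to\hat\theta$. □

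## 7. Remarks

### 7.1. The fitted field in the examples

By lemma 1, every single-site conditional probability of $\mu_{\hat\theta}$ is within $\Delta\|c\|$ of $1/2$. In theorems 1 and 2, this deviation is superexponentially small in $\Delta$. No condition of the form $\|\hat\theta\|\le\Delta^{-C}$, or even $\|\hat\theta\|\le e^{-C\Delta}$, can therefore replace the averaging rule of [17] for all degrees and gains. We have not estimated the probability of divergence, which may be extremely small.

### 7.2. The number of copies

In theorem 1, $c$ is a non-zero vector with entries in $M^{-1}\mathbb Z$, so $M\ge1/\|c\|$ is very large. Theorem 2 shows that a single copy is enough for the phenomenon, at the price of three-spin interactions and a smaller constant in the exponent. For $M=1$, we know neither the exact constant nor the order of the threshold for pair interactions.

### 7.3. Relation to herding

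Herding is a deterministic analogue of (2), in which sampling is replaced by maximization. Its weights are shown to be bounded in [8], by the perceptron cycling theorem, under the global condition $\langle\theta,H(\sigma)-c\rangle\ge0$ at each step. A Gibbs sampler caught in a local maximum need not satisfy this condition. Section 6 replaces it by a perceptron-type argument at each site. This is why (3) involves the degree and not the number of parameters.

## 8. Conclusion

For binary Gibbs fields with free interactions of fixed order $r\geq2$, simulated by the random-scan Gibbs sampler, we have determined how weak the correlations must be for the adaptive averaging of [17] to be unnecessary. If the guarantee is to cover all gains satisfying (H3) and any number of copies, the level is $\Delta^{-(1/2+o(1))\Delta}$. Below it, one spin update per iteration is enough. At this level, there are already Ising data and gains for which the averaging time has to be exponential in the parameter.
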